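# The Value of Adaptivity in Learning Non-Parametric Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of actively learning a non-parametric choice model depends on how often the learner may revise its experiment. Susan, Golrezaei, Emamjomeh-Zadeh, and Kempe (2022) represent a model with $n$ items and $K$ consumer types by a directed acyclic graph (DAG), which they learn with one round of queries per level. We prove that with $r$ rounds, the optimal number of exact choice probability queries is $K^{\Theta((\log n)^{1/r})}$, up to polynomial factors. Thus, when $K$ and $n$ are polynomially related, $\Theta(\log\log n)$ rounds are necessary and sufficient to learn the DAG with polynomially many queries. The lower bound hides a chain of nested item sets, of which each round can uncover only one. It holds for randomized algorithms that only have to find the edges in the top levels of the DAG. The matching algorithm is deterministic. When the learner observes individual choices and every type has probability at least $\kappa$, we show that the optimal number of consumers is $(1/\kappa)^{\Theta((\log n)^{1/r})}$ for all $r\le\log\log n/\log\log\log n$.

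*Key words:* Non-parametric choice models, Active learning, Rounds of adaptivity, Lower bounds

## 1. Introduction

A non-parametric choice model describes a market by a distribution over rankings of $n$ items (Farias et al. 2013). Susan et al. (2022) propose to estimate such a model by active learning, in which a platform selects assortments in response to earlier purchases. The rankings themselves may not be identifiable, so their target is a DAG that encodes all choice probabilities. They reconstruct the DAG of any model with $K$ types from $O(n^2K)$ exact choice probabilities. Their algorithm AlgDAG estimates its first $\alpha n$ levels from sampled choices.

Both algorithms select the assortments for one level after finishing the previous level. They therefore wait for feedback $\Theta(n)$ times. A platform can test many assortments simultaneously, but each wait for feedback costs a selling period. At the other extreme is an experiment designed entirely in advance, which performs much worse in the simulations of Susan et al. This leads to our question: *How far can the number of rounds be reduced, and how many queries does each further reduction cost?*

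### 1.1. Our Contributions

Throughout, $r$ is the number of rounds and
$$\lambda=(\log n)^{1/r}.$$

**A lower bound for every number of rounds.** In Section 5, we construct models with at most $K$ types on which any $r$-round algorithm needs $K^{\Omega(\lambda)}$ assortments, once $\lambda$ exceeds an absolute constant. The main difficulty is that an exact query reports on the whole population, so every type leaves a trace in the answers. We add types that cancel this trace exactly, on all assortments that the learner is likely to find in the current round.

**A matching algorithm.** In Section 6, we reconstruct the entire DAG in $r$ rounds with at most $rn^4K^{2\lambda+2}$ exact queries. For $K=n^{\Theta(1)}$, the two results give the following picture.

| Rounds | Optimal number of queries |
|---|---|
| $1$ | $n^{\Theta(\log n)}$ |
| $2$ | $n^{\Theta(\sqrt{\log n})}$ |
| $r=o(\log\log n)$ | $n^{\Theta((\log n)^{1/r})}$ |
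| $\Omega(\log\log n)$ | polynomial |

In particular, for every fixed $r$, one additional round saves a superpolynomial factor.

**The same trade-off for sampled choices.** In Section 7, we consider adversarial types, each of probability at least $\kappa$. For $r\le\log\log n/\log\log\log n$, the optimal number of consumers is $\kappa^{-\Theta(\lambda)}$. Susan et al. ask whether their polynomial sample bound for random types extends to adversarial types. Our result rules out such an extension for every algorithm with this many rounds.

## 2. Related Work

**Active learning of choice models.** The closest works are Susan et al. (2022) and Chierichetti et al. (2018). The latter learn the choice probabilities of $K$ rankings with $O(nK)$ adaptive exact queries. Chierichetti et al. (2024) study the assortment size needed to learn general models. Chierichetti et al. (2026) separate adaptive from non-adaptive learning of multinomial logit models by a polynomial factor. To our knowledge, no superpolynomial lower bound for sparse choice models was known for two or more rounds.

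**Sparse polynomials, coverage functions, and hypergraphs.** Our problem is closely tied to interpolating a sparse multilinear polynomial with positive coefficients on $\{0,1\}^n$. Non-adaptive bounds of the form $n^{\Theta(\log K)}$ are classical for sparse interpolation over $GF(2)$ (Roth and Benedek 1991), and we regard the case $r=1$ as essentially known. Chakrabarty and Huang (2012) reconstruct sparse coverage functions in $n$ rounds. Erginbas et al. (2026) use $O(d^2\log n)$ rounds for polynomials of degree $d$. Both use fewer queries than our algorithm.

Balkanski et al. (2022) prove that learning a hypermatching with polynomially many yes/no edge-detection queries takes $\Omega(\log\log n)$ rounds. Their bound does not transfer to our setting, because queries that report total edge weight identify a hypermatching in one round.

**Techniques that we borrow.** Exposing a random structure one layer per round goes back to Karp et al. (1988). The parity instance in Example 1 is standard; Liu and Moitra (2018) and Mao and Wu (2022) use versions of it for rankings. We use small sample spaces with prescribed moments as in Koller and Megiddo (1994). Our decoding step is the familiar passage from moments to multiplication operators (Curto and Fialkow 1996, Beimel et al. 2000). The sampling algorithm uses barycentric spanners (Awerbuch and Kleinberg 2008) and a standard error-reducing polynomial. Lemma 4 plays the role that partial identification plays in Wigderson and Yehudayoff (2016).

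## 3. Model

We write $[k]=\{1,\dots,k\}$, take logarithms in base 2, and assume $n\ge4$ and $K\ge2$. The symbol $\binom{N}{\le s}$ counts the subsets of size at most $s$ of an $N$-element set. For reals $0<s\le N$, a set with at most $N$ elements has at most $(eN/s)^s$ such subsets.

### 3.1. Choice Model and DAG Representation

A choice model is a distribution $p$ over rankings of $[n]$. Its *types* are the rankings of positive probability. A consumer who is offered a non-empty assortment $S$ selects the item of $S$ that she ranks highest. We let $q_z(S)$ be the probability that this item is $z$.

For $z\notin A$, let $e_{A\oplus z}$ be the probability that $A$ is exactly the set of items ranked above $z$. The DAG of Susan et al. has an edge from node $A$ to node $A\cup\{z\}$, with probability $e_{A\oplus z}$, whenever this number is positive. (See Fiorini 2004 for the underlying flow representation.) The probability of a node $A\neq\emptyset$ is the sum over its incoming edges, and its *level* is $|A|$.

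### 3.2. Active Learning in Rounds

An *exact query* $S$ returns the vector $(q_z(S))_{z\in S}$. A *sample query* $S$ returns the choice of one fresh consumer. An *$r$-round algorithm* submits $r$ batches of queries, each of which may depend on the answers to earlier batches. Its cost is the worst-case total number of queries. An exact query can simulate a sample query, so lower bounds for exact queries also apply to samples.

For sample queries, we assume that every type has probability at least $\kappa\le1/2$. This is the $(\kappa,0)$-General Model of Susan et al., in which the types are adversarial and none is rare.

## 4. Choice Probabilities and Moments

We identify a set $T$ with its indicator vector $x$, and write $x^S=\prod_{i\in S}x_i$. For a signed measure $\mu$ on sets, the *moment* at $S$ is
$$M_\mu(S)=\sum_{T\supseteq S}\mu(T)=\sum_x\mu(x)\,x^S,$$
and its *order* is $|S|$. The next two propositions translate between choice probabilities and moments. The first is immediate from the definitions.

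**Proposition 1 (From Rankings to Sets).** *Let $\mu_z$ be the distribution of the set of items ranked below $z$. For $S,A\subseteq[n]\setminus\{z\}$,*
$$M_{\mu_z}(S)=q_z(S\cup\{z\}),\qquad e_{A\oplus z}=\mu_z\big([n]\setminus(A\cup\{z\})\big).$$

To learn the DAG, it therefore suffices to learn the $n$ distributions $\mu_z$ in parallel from their moments. Each has at most $K$ atoms.

For the converse, fix $m<n$. Given $T\subseteq[m]$, let $\pi_T$ rank the items of $[m]\setminus T$ first, then $m+1$, then the items of $T$, and then all remaining items. Each group is listed in increasing order. For a distribution $\mu$ on subsets of $[m]$, let $p_\mu$ be the choice model that gives $\pi_T$ probability $\mu(T)$.

**Proposition 2 (From Sets to Rankings).** *Under $p_\mu$, we have $e_{([m]\setminus T)\oplus(m+1)}=\mu(T)$. If $S\cap[m]=\{s_1<\dots<s_k\}$, then the answer to the exact query $S$ is determined by the moments of $\mu$ at the initial segments $\{s_1,\dots,s_i\}$, $0\le i\le k$.*

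*Proof.* The first claim holds by construction. If $T\not\supseteq S\cap[m]$, then $\pi_T$ selects the first $s_i$ outside $T$. For a given $i$, this case has probability $M_\mu(\{s_1,\dots,s_{i-1}\})-M_\mu(\{s_1,\dots,s_i\})$. The remaining case has probability $M_\mu(S\cap[m])$. In that case, $\pi_T$ selects $m+1$ if it is offered, and $\min S$ otherwise. ∎

## 5. A Lower Bound for Every Number of Rounds

We now state our main result. It covers the DAG truncated at a level $n_0$, which is the target of AlgDAG.

**Theorem 1 (Lower Bound).** *Let $n_0\le n$ and $2^{10}\le K\le2^{\sqrt{n_0}}$, and suppose that $\lambda_0=(\log n_0)^{1/r}\ge24$. Consider a randomized $r$-round algorithm that, for every model with at most $K$ types, finds the edge set of the DAG up to level $n_0$ with probability at least $2/3$. This algorithm uses at least*
$$K^{\lambda_0/60}$$
*exact queries. The bound holds even if every type is promised to have probability at least $K^{-1-r/\lambda_0}$.*

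### 5.1. Masking a Distribution

We begin with an instance that defeats one round.

**Example 1.** Choose a random $t$-element set $V\subseteq[m]$ and a random bit $s$. Let $\mu$ be uniform on the sets $T\subseteq V$ with $|V\setminus T|\equiv s\pmod 2$. Then $M_\mu(S)=2^{-|S|}$ for $S\subsetneq V$, and $M_\mu(S)=0$ for $S\not\subseteq V$. Only the moment at $V$ depends on $s$, so a one-round learner has to guess $V$. With two rounds the instance is easy, because the moments of order one reveal $V$.

To defeat more rounds, we must keep the low-order moments from revealing where a distribution is located. The following lemma, proved in Appendix A, does this with few additional atoms, none of them too light.

**Lemma 1 (Masking).** *For each $N$-element set $V$ and integer $D\ge1$, there are a family $\Omega$ of at most $(D+1)\binom{N}{\le2D}$ subsets of $V$ and a distribution $\beta^0$ on $\Omega$ with the following property. Let $W\subseteq V$, let $\nu$ be any distribution on subsets of $W$, and put*
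$$\gamma=\Big(2\cdot36^D\binom{|W|}{\le D}\Big)^{-1}.$$
*Then there is a measure $\beta$ on $\Omega$ such that:*

1. *$\beta(T)\ge1/(2|\Omega|)$ for every $T\in\Omega$;*
2. *$\gamma\nu+\beta$ is a distribution with the same moments as $\beta^0$ up to order $D$;*
3. *$\beta$ depends only on $V$, $D$, $W$, and the moments of $\nu$ up to order $D$.*

The retained mass $\gamma$ does not depend on $N$. This keeps the types frequent when the lemma is applied repeatedly.

### 5.2. The Hard Instance

Set $t=\lfloor(\log K)/10\rfloor\ge1$ and $b=\lfloor\lambda_0/2\rfloor\ge12$. Define
$$a_j=b^{\,r-j}\ \ (0\le j<r),\qquad a_r=0,\qquad N_j=t\,2^{a_j},$$
$$D_j=\lfloor t/a_j\rfloor\ \ (1\le j<r),\qquad D_r=t-1.$$
Then $D_1\le\dots\le D_r$. Let $m=N_0$. Since $b^r\le\frac12\log n_0$ and $t\le\sqrt{n_0}/10$, we have $m+1\le n_0$.

Put $V_0=[m]$. For $j=1,\dots,r$, draw $V_j$ uniformly among the $N_j$-element subsets of $V_{j-1}$. Independently, draw a uniform bit $s$. We define distributions $\mu_j$ on subsets of $V_j$ from the inside out.

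- $\mu_r$ is the distribution of Example 1 for the set $V_r$ and the bit $s$.
- If $j<r$ and $D_j\ge1$, apply Lemma 1 with $(V,D,W,\nu)=(V_j,D_j,V_{j+1},\mu_{j+1})$ to obtain $\Omega_j$, $\gamma_j$, and $\beta_j$. If $D_j=0$, take $\Omega_j=\emptyset$, $\gamma_j=1$, and $\beta_j=0$. In both cases, let
$$\mu_j=\gamma_j\mu_{j+1}+\beta_j.$$

The hard choice model is $p_{\mu_1}$.

**Proof Sketch of Theorem 1.** Suppose that the learner knows only $V_1,\dots,V_{j-1}$ before round $j$. To learn anything beyond $V_j$ in this round, it must offer an assortment whose $D_j+1$ smallest items all lie in $V_j$. Each attempt succeeds with probability at most $2^{-(b-1)t}$, although the mask has only $2^{O(t)}$ atoms. The learner thus advances by one set per round, and after $r$ rounds it still does not know $s$. The complete proof is in Appendix B. ∎

## 6. Constructing the DAG in Few Rounds with Exact Queries

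We next show that Theorem 1 is tight up to the constant in the exponent. Fix $z$, write $\mu=\mu_z$, and regard monomials as functions on the support of $\mu$. Under the inner product $\langle f,g\rangle=\mathbb E_\mu[fg]$, we have
$$\langle x^S,x^{S'}\rangle=M_\mu(S\cup S').$$
Moments therefore reveal all linear dependencies among a family of monomials, and the family can be replaced by a basis of at most $K$ of them. Products of $c$ basis elements then span the monomials of $c$ times the degree.

> **Algorithm 1 (run for all items $z$ in parallel).**
>
> Set $c=\lceil\lambda\rceil$ and $d=\lceil(\log K)/c^{r-1}\rceil$. Let $\mathcal C_1$ consist of all subsets of $[n]\setminus\{z\}$ of size at most $d$.
>
> For $j=1,\dots,r$:
> 1. Query $M_\mu(S\cup S'\cup I)$ for all $S,S'\in\mathcal C_j$ and all $I\subseteq[n]\setminus\{z\}$ with $|I|\le1$.
> 2. Use the Gram matrix to select a maximal subfamily $\mathcal B_j\subseteq\mathcal C_j$ whose monomials are linearly independent.
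> 3. Let $\mathcal C_{j+1}$ consist of all unions of $c$ members of $\mathcal B_j$, with repetition allowed.
>
> Recover $\mu$ from the answers of round $r$, as described in Appendix C.

**Theorem 2 (Guarantee of Algorithm 1).** *For every $r\ge1$ and every model with at most $K$ types, Algorithm 1 reconstructs the entire DAG in $r$ rounds with at most $rn^4K^{2\lambda+2}$ exact queries. Its number of arithmetic operations is polynomial in this bound.*

The proof is in Appendix C. Theorems 1 and 2 give the following corollary, since $\lambda_0\ge\lambda/2$ when $n_0=\lceil\alpha n\rceil$ and $n$ is large.

**Corollary 1 (Rounds versus Queries).** *Let $n$ be large and $n^{\Omega(1)}\le K\le2^{n^{1/3}}$. Whenever $\lambda\ge48$, the optimal number of exact queries for learning the DAG in $r$ rounds is $K^{\Theta(\lambda)}$. Polynomially many queries suffice if and only if $r=\Omega(\log\log n)$. Both statements remain true if only the first $\alpha n$ levels are required, for a constant $\alpha>0$.*

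Algorithm 1 uses only moments. Conversely, a moment query to the hard instance is answered by one assortment, because $M_{\mu_1}(S)=q_{m+1}(S\cup\{m+1\})$. The same trade-off therefore holds for recovering a sparse distribution from its moments. After complementing all sets, this is the problem of reconstructing a hypergraph with $K$ positively weighted edges from queries for the total edge weight inside a vertex set.

## 7. Learning the DAG in Few Rounds from Sampled Choices

Algorithm 1 tests linear dependence exactly, which is impossible with estimated frequencies. Approximate dependencies introduce errors that could grow from round to round. We prevent this growth by using the fact that monomials take only the values 0 and 1. Passing an approximation through a fixed polynomial of degree five cubes its error, up to a constant, and this compensates for the loss in each round.

**Theorem 3 (Guarantee for Sampled Choices).** *Let $\epsilon,\delta\in(0,1)$ and $r\ge1$. In the $(\kappa,0)$-General Model, there is an $r$-round algorithm that uses*
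$$n^4\,\kappa^{-O(\lambda+\log\log n)}\,\epsilon^{-2}\log(2/\delta)$$
*sample queries. With probability at least $1-\delta$, it returns the exact node and edge sets of the entire DAG, and all of their probabilities to within $\epsilon$.*

The proof is in Appendix D. This algorithm searches over models consistent with the data, and we do not claim that it is computationally efficient.

**Corollary 2 (Rounds versus Consumers).** *Let $n$ be large, $n^{\Omega(1)}\le1/\kappa\le2^{n^{1/3}}$, $\epsilon\ge\kappa^{O(1)}$, and $\delta=1/3$. For $r\le\log\log n/\log\log\log n$, the optimal number of sample queries for the task in Theorem 3 is $\kappa^{-\Theta(\lambda)}$. The lower bound also holds for finding the edges in the first $\alpha n$ levels, for a constant $\alpha>0$.*

*Proof.* In this range, $\lambda\ge\log\log n$, so Theorem 3 gives the upper bound. For $n_0=\lceil\alpha n\rceil$ and large $n$, we have $\lambda_0\ge\lambda/2\ge\max(r,24)$. Apply Theorem 1 with $K=\lfloor\kappa^{-1/2}\rfloor$. Every type in its instances has probability at least $K^{-2}\ge\kappa$. ∎

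## 8. Conclusion, Discussions, and Future Directions

The level-by-level construction of the DAG uses $n$ rounds. We have shown that with polynomially many exact queries, this number can be reduced to $\Theta(\log\log n)$ and no further. We have also determined the cost of every smaller number of rounds, up to a constant in the exponent.

Several questions remain. When $r$ is much larger than $\lambda$, our hard instances contain very light types. If all type probabilities must be inverse polynomial, our bounds place the number of rounds needed for polynomially many exact queries between $\log\log n/\log\log\log n$ and $O(\log\log n)$. Our results also do not decide whether polynomially many *samples* suffice for adversarial types with unlimited rounds. Finally, it would be useful to have a version of Theorem 3 that is computationally efficient and accounts for rare types.

## Appendix A: Proof of Lemma 1

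We construct signed measures that each change one low-order moment and leave the others unchanged. All of them are dominated by a multiple of one sparse distribution.

For $k=0,\dots,D$, let $\theta_k=\frac14+\frac{k}{2D}\in[\frac14,\frac34]$. Let $w_k$ be the Lagrange coefficients for evaluating a polynomial at 0 from its values at these points. Then
$$\sum_kw_k\theta_k^{\,i}=\mathbb 1[i=0]\qquad(0\le i\le D).\tag{1}$$
Since $|w_k|=\prod_{k'\ne k}\theta_{k'}/|\theta_k-\theta_{k'}|\le(3D/2)^D/(k!\,(D-k)!)$, we have
$$\sum_k|w_k|\le(3D)^D/D!\le9^D.$$

Consider the product distribution that includes each element of $V$ with probability $\theta_k$. Matching its moments up to order $2D$, including the total mass, imposes $\binom{N}{\le2D}$ linear equations on a non-negative measure. A basic feasible solution $\phi_k$ has at most that many atoms. Fix one such solution for each $k$.

Let $\Omega$ be the union of the supports of the $\phi_k$, and let $u$ be the uniform distribution on $\Omega$. Define
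$$\phi=\frac{\sum_k|w_k|\phi_k}{\sum_k|w_k|},\qquad\beta^0=\frac{\phi+u}{2}.$$
For $R\subseteq V$ with $|R|\le D$, define a signed measure on $\Omega$ by
$$\sigma_R(x)=\sum_kw_k\,\phi_k(x)\prod_{i\in R}\frac{x_i-\theta_k}{\theta_k(1-\theta_k)}.$$
Each factor in the product has absolute value at most 4. Hence $|\sigma_R|\le36^D\phi$ pointwise.

Let $S\subseteq V$ with $|S|\le D$. Polynomials of degree at most $2D$ have the same expectation under $\phi_k$ as under the product distribution, so
$$\mathbb E_{\phi_k}\Big[x^S\prod_{i\in R}\frac{x_i-\theta_k}{\theta_k(1-\theta_k)}\Big]=\mathbb 1[R\subseteq S]\,\theta_k^{|S\setminus R|}.$$
By (1), it follows that $M_{\sigma_R}(S)=\mathbb 1[R=S]$.

Given $W$ and $\nu$, put
$$\sigma=\sum_{R\subseteq W,\ |R|\le D}M_\nu(R)\,\sigma_R,\qquad\beta=\beta^0-\gamma\sigma.$$
The choice of $\gamma$ gives $\gamma|\sigma|\le\phi/2$. Thus $\beta\ge u/2$, which is Property 1. The moments of $\nu$ vanish at sets not contained in $W$, so $\sigma$ and $\nu$ have the same moments up to order $D$. Therefore $\gamma\nu+\beta=\beta^0+\gamma(\nu-\sigma)$ has the same moments as $\beta^0$ up to order $D$. In particular, its total mass is 1, which gives Property 2. Property 3 is evident from the formula for $\beta$. ∎

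## Appendix B: Proof of Theorem 1

Let $\Gamma_j=\prod_{1\le i<j}\gamma_i$. These numbers are not random. For each $j\in[r]$,
$$\mu_1=\sum_{1\le i<j}\Gamma_i\beta_i+\Gamma_j\mu_j.\tag{2}$$

**Step 1: The number of types.** Fix $j<r$ with $D_j\ge1$, and write $a=a_j$ and $D=D_j$. Then $t/(2a)\le D\le t/a$, and
$$\binom{N_j}{\le2D}\le(e\,a\,2^a)^{2D}\le2^{6aD}\le2^{6t}.$$
Hence $|\Omega_j|\le(t+1)2^{6t}\le2^{7t}$. Fewer than $t$ indices $j<r$ have $D_j\ge1$, because this requires $b^{r-j}\le t$. The families $\Omega_j$ and the support of $\mu_r$ thus contain at most $t2^{7t}\le2^{8t}\le K$ sets in total.

**Step 2: The probabilities of the types.** For the same $j$, the inequality $a_{j+1}\le a/b$ gives
$$\frac1{\gamma_j}\le2\cdot36^D\big(2e\,a\,2^{a/b}\big)^D\le(400a)^{t/a}\,2^{t/b}.$$
The function $\log(400a)/a$ is decreasing for $a\ge1$, and $b\ge12$. Therefore
$$\log\frac1{\Gamma_r}\le t\sum_{i\ge1}\frac{\log(400\cdot12^i)}{12^i}+\frac{rt}{b}\le2t+\frac{rt}b.$$
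By (2) with $j=r$ and Property 1, every atom of $\mu_1$ has mass at least
$$\Gamma_r2^{-8t}\ge2^{-t(10+r/b)}\ge K^{-1-r/\lambda_0},$$
where we used $10b\ge\lambda_0$. So every instance satisfies the promises of the theorem.

**Step 3: What the moments reveal.** For each $j\in[r]$, the moments of $\mu_j$ up to order $D_j$ depend only on $V_j$. This follows from Example 1 if $j=r$. For $j<r$, it follows from Property 2 if $D_j\ge1$, and is trivial if $D_j=0$. Since $D_i\le D_{i+1}$, Property 3 then shows that $\beta_i$ depends only on $V_i$ and $V_{i+1}$. Moreover, $M_{\mu_j}(P)=0$ whenever $P\not\subseteq V_j$. By (2), we conclude:

$$\text{If }|P|\le D_j\text{ or }P\not\subseteq V_j,\text{ then }M_{\mu_1}(P)\text{ is determined by }V_1,\dots,V_j.\tag{3}$$

Say that an assortment $S$ *hits* $V_j$ if $|S\cap[m]|>D_j$ and the $D_j+1$ smallest items of $S$ all lie in $V_j$. If $S$ does not hit $V_j$, then (3) applies to every initial segment of $S\cap[m]$. By Proposition 2, the answer to $S$ is then determined by $V_1,\dots,V_j$.

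Conditioned on $V_1,\dots,V_{j-1}$, a fixed assortment hits $V_j$ with probability at most
$$(N_j/N_{j-1})^{D_j+1}\le2^{-(b-1)t}.\tag{4}$$
Indeed, for $j<r$, the ratio is $2^{-(b-1)a_j}$ and $a_j(D_j+1)>t$. For $j=r$, the ratio is $2^{-b}$ and $D_r+1=t$.

**Step 4: Induction over the rounds.** Suppose that the algorithm makes at most $Q$ queries. By averaging, we can fix its random bits so that it succeeds with probability at least $2/3$ on our random instance. Let $Q_j$ be its number of queries in round $j$. Let $\mathcal E_j$ be the event that, for every $i\le j$, no query of round $i$ hits $V_i$.

We claim that $V_1,\dots,V_j$ determine whether $\mathcal E_j$ occurs and, if it does, the transcript of the first $j$ rounds. This is trivial for $j=0$. Assume it for $j-1$. On $\mathcal E_{j-1}$, the queries of round $j$ are determined by $V_1,\dots,V_{j-1}$. The set $V_j$ then determines whether one of them hits $V_j$. If none does, Step 3 shows that $V_1,\dots,V_j$ determine all the answers. This proves the claim.

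On $\mathcal E_{j-1}$, we can thus apply (4) to each query of round $j$. Summing over the rounds yields
$$\mathbb P[\text{not }\mathcal E_r]\le2^{-(b-1)t}\sum_j\mathbb E\big[Q_j\mathbb 1_{\mathcal E_{j-1}}\big]\le Q\,2^{-(b-1)t}.\tag{5}$$

**Step 5: An edge that the algorithm cannot determine.** Each $\Omega_j$ with $j<r$ depends only on $V_j$. Given $V_1,\dots,V_{r-1}$, the set $V_r$ equals any fixed set with probability at most $2^{-bt}$. By Step 1, it belongs to $\bigcup_{j<r}\Omega_j$ with probability at most $2^{(8-b)t}\le1/16$.

Let $\mathcal G$ be the event that $\mathcal E_r$ occurs and $V_r\notin\bigcup_{j<r}\Omega_j$. On $\mathcal G$, we have $\mu_1(V_r)>0$ if and only if $s=0$. By Proposition 2, the bit $s$ then decides whether the DAG has the edge from $[m]\setminus V_r$ to $([m]\setminus V_r)\cup\{m+1\}$. This edge lies within the first $n_0$ levels.

Both $\mathcal G$ and the output on $\mathcal G$ are determined by $V_1,\dots,V_r$, which are independent of $s$. The algorithm therefore errs with probability at least $\mathbb P[\mathcal G]/2$. It follows that $\mathbb P[\mathcal G]\le2/3$, so $\mathbb P[\text{not }\mathcal E_r]\ge\frac13-\frac1{16}>\frac14$. By (5),
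$$Q\ge\tfrac14\,2^{(b-1)t}\ge2^{(b-3)t}\ge K^{\lambda_0/60}.$$
The last step uses $b-3\ge\lambda_0/2-4\ge\lambda_0/3$ and $t\ge(\log K)/20$. ∎

## Appendix C: Proof of Theorem 2

We use the following standard fact.

**Lemma 2.** *On a set $X$ of at most $K$ Boolean vectors, the monomials of degree at most $\log K$ span all real functions.*

*Proof.* Repeatedly pick a coordinate that is not constant on the current set, and keep only the vectors having its less frequent value. After at most $\log K$ steps, one vector remains. Hence a product of at most $\log K$ factors $x_i$ or $1-x_i$ equals 1 at this vector and 0 on the rest of $X$. Delete the vector from $X$ and repeat. The resulting $|X|$ polynomials have a triangular evaluation matrix with unit diagonal. ∎

**Correctness.** Let $X$ be the support of $\mu$, and put $d_j=dc^{j-1}$. The form $\mathbb E_\mu[fg]$ is positive definite on $\mathbb R^X$. A family of monomials is therefore independent exactly when its Gram matrix is non-singular, so Step 2 can be carried out.

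We claim that the span of $\mathcal C_j$, and hence of $\mathcal B_j$, contains every monomial of degree at most $d_j$. This holds for $j=1$. A monomial of degree at most $cd_j$ is a product of $c$ monomials of degree at most $d_j$. Expanding each factor in the basis $\mathcal B_j$ expresses it in terms of $\mathcal C_{j+1}$, which proves the claim. Since $d_r\ge\log K$, Lemma 2 shows that $\mathcal B_r$ is a basis of $\mathbb R^X$.

**Recovering $\mu$.** The last round provides the following quantities for all $S,S'\in\mathcal B_r$:
$$G_{S,S'}=M_\mu(S\cup S'),\qquad G^{(i)}_{S,S'}=M_\mu(S\cup S'\cup\{i\}),\qquad g_S=M_\mu(S).$$
In the basis $\mathcal B_r$, the constant function 1 has coordinates $G^{-1}g$, and multiplication by $x_i$ has matrix $G^{-1}G^{(i)}$. A function with coordinates $v$ has expectation $g^\top v$. We can thus compute, without further queries, the expectation of any product of factors $x_i$ and $1-x_i$. This is the probability of the corresponding partial assignment.

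Extend assignments one coordinate at a time, and discard those of probability zero. At most $K$ survive each step, and the final survivors are the atoms of $\mu$. Proposition 1 now gives the DAG.

**Number of queries.** Since $\lambda^r=\log n$, we have $d\le1+\lambda\log K/\log n$. Hence $|\mathcal C_1|\le n^d\le nK^\lambda$. For $j\ge2$, we have $|\mathcal C_j|\le K^c\le K^{\lambda+1}$. Each of the $n$ parallel runs makes at most $n|\mathcal C_j|^2$ queries in round $j$, for a total of at most $rn^4K^{2\lambda+2}$. All computations are linear algebra on matrices of size polynomial in this bound. ∎

## Appendix D: Proof of Theorem 3

In this appendix, let $K=1/\kappa$ and $k_0=\lceil\log\log n\rceil$. Let $\mathcal M$ be the class of distributions on $\{0,1\}^{n-1}$ whose atoms all have mass at least $\kappa$. Each $\mu_z$ belongs to $\mathcal M$.

Polynomials are reduced using $x_i^2=x_i$. We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$, and note that $\|PP'\|\le\|P\|\,\|P'\|$. Two distributions are *$(D,\eta)$-close* if their moments of order at most $D$ differ by at most $\eta$.

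The first lemma lets one round multiply the order of the known moments by $c$ without losing accuracy.

**Lemma 3 (Extending the Known Moments).** *Let $c,d\ge1$ be integers, $\Lambda=(2K)^{10c}$, and $0<\eta\le\kappa^9/(2^{12}c)^2$. For each $\mu'\in\mathcal M$, there are a family $\mathcal F$ of at most $\Lambda$ sets and polynomials $P_S$, for $|S|\le2cd$, such that:*

1. *all monomials of $P_S$ are indexed by $\mathcal F$, and $\|P_S\|\le\Lambda$;*
2. *$|P_S-x^S|\le\eta/4$ on the support of every $\nu\in\mathcal M$ that is $(2d,\eta)$-close to $\mu'$.*

*Proof.* Restrict the monomials of degree at most $d$ to the support of $\mu'$. Among them, choose a basis $\mathcal B$ of their span with the largest absolute determinant. Then $|\mathcal B|\le K$. By Cramer's rule, each $x^R$ with $|R|\le d$ agrees on this support with a combination $L_R$ of the basis monomials whose coefficients lie in $[-1,1]$.

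The polynomial $(x^R-L_R)^2$ has degree at most $2d$, norm at most $4K^2$, and expectation 0 under $\mu'$. Its expectation under any $\nu$ as in the statement is thus at most $4K^2\eta$. Every atom of $\nu$ has mass at least $1/K$, so on the support of $\nu$,
$$|x^R-L_R|\le2K^{3/2}\eta^{1/2}\le1.$$

Let $h(y)=10y^3-15y^4+6y^5$. Then $h(1-y)=1-h(y)$, and $|h(y)|\le31|y|^3$ for $|y|\le1$. Since $x^R\in\{0,1\}$, on the support of $\nu$ we obtain
$$|x^R-h(L_R)|\le248K^{9/2}\eta^{3/2}\le\frac{\eta}{16c}.$$

Split $S$ into $2c$ possibly empty sets $R_i$ of size at most $d$, and put $P_S=\prod_ih(L_{R_i})$. Its error is at most $(1+\eta/(16c))^{2c}-1\le\eta/4$, and its norm is at most $(31K^5)^{2c}\le\Lambda$. Take $\mathcal F$ to be the family of unions of at most $10c$ members of $\mathcal B$. It has at most $(K+1)^{10c}\le\Lambda$ members. ∎

The second lemma converts accurate moments of logarithmic order into accurate probabilities.

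**Lemma 4 (Isolating an Atom).** *Let $X\subseteq\{0,1\}^{n-1}$ have at most $2^\ell$ points, where $\ell\ge1$. For each $\omega\in X$, the indicator of $\omega$ agrees on $X$ with a polynomial of degree at most $4\ell$ and norm at most $2^{\ell(4k_0+6)}$.*

*Proof.* Let $y_i=x_i$ if $\omega_i=0$, and $y_i=1-x_i$ otherwise. Write $Z_Y=\prod_{i\in Y}(1-y_i)$, so that $Z_{[n-1]}$ is the indicator of $\omega$.

We first prove the following claim. *If $L\ge2$ and $|Y|\le L^2\ell$, then $Z_Y$ agrees on $X$ with a sum of at most $2^{4\ell}$ terms $\pm y^RZ_U$, each with $|R|\le\ell/\log L$ and $|U|\le L\ell$.*

Start from the single term 1, and multiply by the factors $1-y_i$, $i\in Y$, one at a time. Call a point of $X$ *live* for a term if the term is non-zero there, and discard terms with no live points. To multiply a term $\pm y^RZ_U$ by $1-y_i$, distinguish two cases.

- If at least a $1/L$ fraction of its live points have $y_i=1$, add $i$ to $U$.
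- Otherwise, expand the product into the original term and a term of opposite sign in which $i$ is added to $R$.

Adding an element to $U$ multiplies the number of live points by at most $1-1/L$. Adding an element to $R$ multiplies it by at most $1/L$. Every surviving term therefore satisfies $2^\ell L^{-|R|}(1-1/L)^{|U|}\ge1$, which gives both size bounds. Distinct terms have distinct sets $R$. Their number is thus at most $(eL^2\log L)^{\ell/\log L}\le2^{4\ell}$, proving the claim.

Apply the claim to $Z_{[n-1]}$, and then repeatedly to the resulting factors $Z_U$, with $L=2^{2^k}$ for $k=k_0-1,\dots,0$. The first application is valid because $n\le2^{2^{k_0}}$. Each application establishes the hypothesis of the next one.

At the end, $|U|\le2\ell$ in every term, and we expand $Z_U$ fully. We obtain at most $2^{4\ell k_0+2\ell}$ signed monomials in $y$, each of degree at most $\sum_{k\ge0}\ell/2^k+2\ell=4\ell$. Rewriting them in terms of $x$ increases the norm by a factor of at most $2^{4\ell}$. ∎

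**The algorithm.** We may assume that $r\le k_0$, since $k_0$ rounds already give $\lambda\le2$. Set
$$\ell=\log(2K),\qquad c=\lceil\lambda\rceil,\qquad d_j=\lceil2\ell/c^{r-1}\rceil\,c^{j-1},$$
$$\Lambda=(2K)^{10c},\qquad\eta=\frac{\epsilon\,(2K)^{-(4k_0+9)}}{(2^{12}c)^2},\qquad\tau=\frac{\eta}{4\Lambda}.$$

Run the following procedure for all $z$ in parallel. Let $\mathcal M_0=\mathcal M$, and let $\mathcal F_1$ consist of all sets of size at most $2d_1$. In round $j$:

1. For each $S\in\mathcal F_j$, offer $S\cup\{z\}$ repeatedly to estimate $M_{\mu_z}(S)$ to within $\tau$.
2. Let $\mathcal M_j$ consist of the members of $\mathcal M_{j-1}$ whose moments are within $\tau$ of all these estimates.
3. Pick any $\mu'\in\mathcal M_j$, and abort if there is none. If $j<r$, let $\mathcal F_{j+1}$ be the family given by Lemma 3 for $\mu'$, $c$, and $d_j$. If $j=r$, output $\widehat\mu_z=\mu'$.

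**Correctness.** Suppose that all estimates are accurate. Then $\mu_z\in\mathcal M_j$ for every $j$. We show by induction that any two members of $\mathcal M_j$ are $(2d_j,\eta)$-close. For $j=1$, this holds because $2\tau\le\eta$.

Assume it for $j$. Then every member of $\mathcal M_{j+1}\subseteq\mathcal M_j$ is $(2d_j,\eta)$-close to the chosen $\mu'$. Any $\nu,\nu'\in\mathcal M_{j+1}$ also have moments within $2\tau$ of each other on $\mathcal F_{j+1}$. For $|S|\le2d_{j+1}$, Lemma 3 gives
$$|M_\nu(S)-M_{\nu'}(S)|\le\frac\eta2+\big|\mathbb E_\nu P_S-\mathbb E_{\nu'}P_S\big|\le\frac\eta2+2\tau\Lambda=\eta.$$

Since $2d_r\ge4\ell$, the distributions $\widehat\mu_z$ and $\mu_z$ are $(4\ell,\eta)$-close. Apply Lemma 4 to the union of their supports, which has at most $2K=2^\ell$ points. For every $\omega$, we get
$$|\widehat\mu_z(\omega)-\mu_z(\omega)|\le\eta\,(2K)^{4k_0+6}<\epsilon\kappa.$$
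Both distributions belong to $\mathcal M$, so their supports coincide. By Proposition 1, the algorithm obtains the exact edge set, and hence the exact node set. Each edge probability has error below $\epsilon\kappa$. A node has at most $1/\kappa$ incoming edges, so its probability has error at most $\epsilon$.

**Number of samples.** We have $|\mathcal F_1|\le n^{2d_1}\le n^2(2K)^{4\lambda}\le n^2\Lambda$, and $|\mathcal F_j|\le\Lambda$ for $j\ge2$. Thus at most $J=rn^3\Lambda$ moments are estimated in total. Use $\lceil\ln(2J/\delta)/(2\tau^2)\rceil$ fresh consumers for each. By Hoeffding's inequality, applied conditionally on the earlier rounds, and a union bound, all estimates are accurate with probability at least $1-\delta$. Substituting $J$ and $\tau$ bounds the number of consumers by
$$n^4\,\kappa^{-O(\lambda+\log\log n)}\,\epsilon^{-2}\log(2/\delta).\qquad∎$$
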